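\documentclass[journal,10pt]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{microtype}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\RH}{\mathcal{RH}_{\infty}}
\newcommand{\Linfty}{\mathcal{L}_{\infty}}
\newcommand{\Lone}{\mathcal{L}_{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\dd}{\mathrm{d}}

\title{Funnel-Precompensated Disturbance Observer with Near-Minimal Peaking for Minimum-Phase SISO Linear Systems of Known Relative Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a derivative-free disturbance observer (DOB) for minimum-phase single-input single-output linear plants of known relative degree $r$ and unknown positive high-frequency gain. The reference and the matched disturbance are bounded, and the measurement is noise free. For each $\epsilon\in(0,1]$, one locally Lipschitz design keeps the DOB residual in a prescribed funnel, which must contain its initial value and may shrink to zero. The compensation never exceeds $1+\epsilon$ times the amplitude of the equivalent disturbance plus a constant depending on the plant and its initial state. From rest, this constant vanishes with the initial funnel width. The design uses no gain or disturbance bound. For $r\geq2$, compensators that are locally bounded near their initial state cannot attain the factor one, and the excess $\epsilon$ has the optimal order $\eta^{1/(r-1)}$ in the relative width $\eta$ of the pre-compensator funnel.
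\end{abstract}

\section{Introduction}
A disturbance observer (DOB) is an inner loop that makes an uncertain, disturbed plant respond like its nominal model \cite{shim2016}. Exact cancellation requires a compensation of the same amplitude as the equivalent input disturbance. A fast $Q$-filter can demand much more. The usual remedy is a saturation whose level is computed from known uncertainty bounds \cite{back2008,freidovich2008}.

Kim and Berger \cite{kim2026} replace the $Q$-filter by a cascade of funnel pre-compensators (FPCs) \cite{berger2018,lanza2022} acting on a stable-factor residual. Their Theorem~1 gives globality, boundedness, and residual confinement from zero plant state, under a gain-mismatch condition when the relative degree $r$ is at least three. The derivative-free funnel controllers of \cite{ilchmann2006,schaa2026} already avoid such a condition. These theorems assert that the input is bounded but do not compare it with the disturbance, and their funnels have positive minimal width. Shrinking funnels are admitted in \cite{berger2021}, and barrier-function sliding-mode designs address gain overestimation \cite{laghrouche2020,chitour2022}. Both approaches use $r-1$ output derivatives.

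We retain the residual and outer loop of \cite{kim2026} and redesign the inner compensator. For minimum-phase plants of known relative degree and arbitrary positive gain, Theorem~\ref{thm:main} keeps a residual that starts inside the funnel of radius $\delta(t)^{r+1}$ in that funnel, and gives
\begin{equation}
 \abs{\hat d_F(t)}\leq(1+\epsilon)\norm{\bar d_\theta}_{[0,t]}+c\,\delta(0),\qquad t>0.
 \label{eq:peak}
\end{equation}
Here $\hat d_F$ is the disturbance estimate, $\bar d_\theta$ is the equivalent disturbance, $\epsilon$ and $\delta$ are chosen by the designer, and $c$ is independent of the exogenous signals. For a loop started at rest, narrowing the funnel therefore improves the peak bound. The inequality also holds relative to comparison signals of bounded rate, which yields estimation bounds without the weighting filter of \cite[Cor.~1]{kim2026}. For $r\geq2$, Proposition~\ref{prop:lower} gives a lower bound of matching order, valid even for a known plant.

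The design draws on the FPC \cite{berger2018}, highest-derivative feedback \cite{yurkevich2004}, velocity-form realizations of scheduled filters \cite{kaminer1995}, and Korobov's implicitly defined time scale \cite{korobov1979}. A nonnegative-kernel argument for a first-order funnel differentiator appears in \cite{gkesoulis2026}. The new step is to use a single narrow FPC only as a detector: whenever the unmeasured derivatives approach the boundary of a certain convex set, the FPC has already raised the bandwidth enough to estimate them accurately. At all other times the estimates are averages of past values and cannot peak.

The final section compares the result with a fixed-$Q$ DOB in closed form and records the limitations of the construction.

\emph{Notation:} $\RH$ is the set of stable proper real-rational functions of the Laplace variable $s$, and $\norm{H}_{\Lone}$ is the induced $\Linfty$ gain of $H\in\RH$. Unless an initial state is specified, $Hx$ is the zero-state response. The essential suprema of $\abs{x}$ on an interval $I$ and on $\R_{\geq0}$ are $\norm{x}_I$ and $\norm{x}_\infty$; upper limits are also essential. Solutions are understood in the sense of Carath\'eodory \cite{walter1998}, and relations involving measurable inputs hold almost everywhere.

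\section{Problem Formulation and DOB Residual}
The setting is that of \cite{kim2026} without the gain interval. For a fixed unknown $\theta\in\Theta$, the single-input single-output (SISO) plant and its input are
\begin{equation}
\begin{aligned}
 y&=P_\theta(u+d),& P_\theta&=B_\theta/A_\theta,\\
 u&=u_c+v,& u_c&=C(w-y),
\end{aligned}
\label{eq:loop}
\end{equation}
with reference $w\in\Linfty$ and matched disturbance $d\in\Linfty$. The proper controller $C=N_c/D_c$ is designed for a nominal model $P_n=B_n/A_n$. The compensation $v$ defines the estimate $\hat d_F:=-v$.

\begin{assumption}\label{ass:plants}
For each $\theta\in\Theta$, the polynomials $A_\theta,B_\theta$ are coprime, $A_\theta$ is monic, and $B_\theta$ is Hurwitz. The relative degree $r\geq1$ is known and independent of $\theta$, and $\gamma_\theta:=\lim_{s\to\infty}s^rP_\theta(s)>0$.
\end{assumption}

\begin{assumption}\label{ass:nominal}
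$(A_n,B_n)=(A_{\theta_n},B_{\theta_n})$ for some $\theta_n\in\Theta$. The polynomials $N_c,D_c$ are coprime, $D_c$ is monic, and $\chi_n:=A_nD_c+B_nN_c$ is Hurwitz.
\end{assumption}

With a monic Hurwitz polynomial $\Lambda$ of degree $\deg A_n$, the residual of \cite{kim2026} is
\begin{equation}
 e_F:=M_ny-N_nu_c,\quad M_n:=\frac{A_n}{\Lambda},\quad N_n:=\frac{B_n}{\Lambda}.
 \label{eq:residual}
\end{equation}
Let $X$ collect the states of minimal realizations of $P_\theta$, $C$, $M_n$, and $N_n$. Its initial value $X_0$ need not be zero. The nominal input and output are
\[
 u_0:=\frac{A_nN_c}{\chi_n}w,\qquad y_0:=\frac{B_nN_c}{\chi_n}w.
\]
We seek a compensator driven by $e_F$ alone that confines $e_F$ to a funnel and uses almost no more amplitude than exact cancellation would.

\section{Residual-Channel Structure and Normalization}
Set $\chi_\theta:=A_\theta D_c+B_\theta N_c$, which may be unstable, and
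\begin{gather*}
 G_\theta:=\frac{B_\theta\chi_n}{\Lambda\chi_\theta},\qquad
 H_y:=\frac{\Lambda D_c}{\chi_n},\\
 \bar d_\theta:=d+\frac{N_c(B_\theta A_n-B_nA_\theta)}{B_\theta\chi_n}\,w.
\end{gather*}
For $X_0=0$, elimination in \eqref{eq:loop}--\eqref{eq:residual} gives the identities
\begin{equation}
 e_F=G_\theta(v+\bar d_\theta),\qquad y-y_0=H_ye_F
 \label{eq:zero_state}
\end{equation}
of \cite[Sec.~III]{kim2026}. By a degree count, $H_y\in\RH$, $\bar d_\theta\in\Linfty$, and $G_\theta$ has relative degree $r$ and high-frequency gain $\gamma_\theta$. Exact recovery thus corresponds to $\hat d_F=\bar d_\theta$. The next lemma includes nonzero initial states.

\begin{lemma}[Residual channel]\label{lem:channel}
Let Assumptions~\ref{ass:plants} and \ref{ass:nominal} hold, and let $v$ be measurable and locally bounded.

(a) There are $\alpha_0,\ldots,\alpha_{r-1}\in\R$ and $Z\in\RH$, determined by $G_\theta$, and an exponentially decaying $z_0$ such that
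\begin{equation}
 e_F^{(r)}=\sum_{j<r}\alpha_je_F^{(j)}+\gamma_\theta(v+\bar d_\theta+z),\quad z:=z_0+Ze_F.
 \label{eq:channel}
\end{equation}
The signal $z_0$ and the values $e_F^{(j)}(0)$, $j<r$, are linear functions of $X_0$ alone.

(b) The signal $y-y_0-H_ye_F$ decays exponentially.

(c) If $v$ and $e_F$ are bounded, then so is $X$.
\end{lemma}

\begin{proof}
Polynomial division gives
\[
 G_\theta^{-1}=\gamma_\theta^{-1}\Bigl(s^r-\sum_{j<r}\alpha_js^j\Bigr)-Z,
\]
where $Z$ is strictly proper with poles among the roots of $B_\theta\chi_n$. This proves (a) for $X_0=0$. By linearity, it remains to treat the free response $e_0$, whose Laplace transform has the form $R_0/(\Lambda\chi_\theta)$ with a polynomial $R_0$. Define
\[
 z_0:=\gamma_\theta^{-1}\Bigl(e_0^{(r)}-\sum_{j<r}\alpha_je_0^{(j)}\Bigr)-Ze_0.
\]
Its transform is the strictly proper part of $R_0/(B_\theta\chi_n)$, which is stable. This proves (a).

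For the free response, the transforms satisfy $\Lambda e_0=A_ny-B_nu_c$ and $D_cu_c=-N_cy$ up to additive polynomials. The transform of $y-H_ye_0$ therefore has denominator $\chi_n$. Together with \eqref{eq:zero_state}, this gives (b).

For (c), consider a free motion $e^{\lambda t}X_\lambda$ with $\operatorname{Re}\lambda\geq0$ and $e_F=0$. It satisfies
\[
 A_n(\lambda)y-B_n(\lambda)u_c=0,\qquad N_c(\lambda)y+D_c(\lambda)u_c=0.
\]
Since $\chi_n(\lambda)\neq0$, we get $y=u_c=0$. Observability of the plant and controller and stability of the two filters give $X_\lambda=0$. Hence $X$ is detectable from $e_F$. After output injection, $X$ solves an exponentially stable linear equation driven by the bounded signals $v,w,d,e_F$.
\end{proof}

For $\ell\geq0$, let $\mathcal F_\ell$ consist of all nonincreasing $\delta\in C^r(\R_{\geq0},(0,1])$ with $\norm{\delta^{(j)}}_\infty\leq\ell$ for $j=1,\ldots,r$. Given $\delta\in\mathcal F_\ell$, define
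\begin{equation}
 b_F:=\delta^{r+1},\quad q:=\frac{e_F}{b_F},\quad v=\delta\nu,\quad
 \tau:=\int_0^t\frac{\dd\varsigma}{\delta(\varsigma)}.
 \label{eq:scaling}
\end{equation}
A prime denotes $\dd/\dd\tau=\delta\,\dd/\dd t$, and signals keep their names on either time scale. Put $x_0:=q$, $x_{j+1}:=x_j'$, and $x:=(x_0,\ldots,x_{r-1})$. By induction, the $t$-derivatives of the residual are
\[
 e_F^{(j)}=\delta^{r+1-j}\Bigl(x_j+\sum_{i<j}c_{ji}x_i\Bigr),\qquad j=0,\ldots,r,
\]
where each $c_{ji}$ is a fixed polynomial in $\delta,\dot\delta,\ldots,\delta^{(j)}$. For any locally absolutely continuous comparison signal $g$, equation \eqref{eq:channel} becomes
\begin{equation}
 x_r=\gamma(\nu+\psi+f)+\sum_{i<r}\beta_ix_i,
 \label{eq:normalized}
\end{equation}
with
\begin{equation}
 \gamma=\gamma_\theta,\qquad \psi=\frac{g}{\delta},\qquad f=\frac{\bar d_\theta-g+z}{\delta}.
 \label{eq:split}
\end{equation}
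The time-varying coefficients satisfy $\abs{\beta_i}\leq L_0$, where $L_0$ depends only on $G_\theta$ and $\ell$. The rate of $g$ is measured by
\[
 [g]_\delta:=\norm{\psi'}_\infty=\norm{\dot g-g\dot\delta/\delta}_\infty,
\]
which is the Lipschitz constant of $g$ when $\delta$ is constant.

\section{Funnel-Precompensated DOB with Near-Minimal Peaking}
Fix $\epsilon\in(0,1]$ and write $m:=1-q^2$. For $r=1$, use the classical funnel law
\begin{equation}
 \nu=-hq,\qquad h:=1/m,
 \label{eq:r1}
\end{equation}
on $\mathcal D:=\{\abs q<1\}$. For $r\geq2$, set
\begin{equation}
 \Gamma:=\frac{8\cdot3^r}{\epsilon},\qquad
 \sigma:=\frac{1}{8(8r^2)^r\Gamma},\qquad
 \eta:=\Gamma\sigma^r.
 \label{eq:constants}
\end{equation}
The compensator then has four parts. The first is a scalar FPC with the narrow funnel $\eta m^r$:
\begin{equation}
\begin{gathered}
 \xi'=h(q-\xi),\qquad \xi(0)=q(0),\\
 q_1:=\frac{q-\xi}{\eta m^r},\qquad h:=\frac{1}{m(1-q_1^2)}.
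\end{gathered}
\label{eq:fpc}
\end{equation}
The second smooths the FPC gain. With $k_0:=2h^{4r+1}$, let
\begin{equation}
\begin{gathered}
 k_i'=k_{i-1}-k_i,\quad k_i(0)=2,\quad i=1,\ldots,r,\\
 k:=k_r,\qquad \omega:=k^2.
\end{gathered}
\label{eq:gain}
\end{equation}
Since $h\geq1$, all $k_i$ are at least two. Consequently,
\begin{equation}
 k\geq2,\quad k'\geq-k,\quad \omega\geq4,\quad \omega'\geq-2\omega.
 \label{eq:slow}
\end{equation}

The third part is a filter bank. Let $A_f\in\R^{r\times r}$ have entries $-1$ on the diagonal, $1$ on the subdiagonal, and zero elsewhere. Define
\[
 \mathbf b_0:=(\omega,0,\ldots,0)^\top,\qquad
 \mathbf b_{j+1}:=\omega A_f\mathbf b_j-\mathbf b_j',\quad j<r.
\]
Only the first $r$ derivatives of $k$ occur. By \eqref{eq:gain}, each $\mathbf b_j$ is thus a polynomial in $k_0,\ldots,k_r$, and no signal is differentiated online. Use
\begin{equation}
\begin{gathered}
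 (\zeta^j)'=\omega A_f\zeta^j+\mathbf b_jq,\quad \zeta^j(0)=0,\quad j=0,\ldots,r,\\
 \hat x_j:=\zeta^j_r\quad(j<r),\qquad \hat x_r:=\zeta^r_r+\omega^rq,
\end{gathered}
\label{eq:bank}
\end{equation}
where $\zeta^j_r$ is the last entry of $\zeta^j$, and put $\hat x:=(\hat x_0,\ldots,\hat x_{r-1})$.

The fourth part is the terminal law. For $x\in\R^r$ and $\mu\in(0,1]$, define
\begin{gather*}
 S_j(\mu,x):=\sum_{i=0}^j\binom ji\mu^ix_i,\qquad
 \abs{x}_\mu:=\max_{0\leq j<r}\abs{S_j(\mu,x)},\\
 K_\mu:=\{x:\abs x_\mu\leq1-\mu\},\qquad
 \kappa_\mu(x):=-\sum_{i<r}\binom ri\frac{x_i}{\mu^{r-i}}.
\end{gather*}
For $\abs{x_0}<1$, let $\mathcal T(x)\in(0,1]$ be the solution $\mu$ of $\mu+\abs x_\mu=1$, and set $\kappa(x):=\kappa_{\mathcal T(x)}(x)$. Then
\begin{equation}
\begin{gathered}
 \nu'=k(a-\hat x_r),\qquad \nu(0)=0,\\
 a:=\max\{-k,\min\{k,\kappa(\hat x)\}\}.
\end{gathered}
\label{eq:terminal}
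\end{equation}
The domain $\mathcal D$ for $q$ and the DOB state is given by $\abs q<1$, $\abs{q_1}<1$, $\abs{\hat x_0}<1$, and $k>0$. By the next lemma, \eqref{eq:fpc}--\eqref{eq:terminal} are well defined and locally Lipschitz there.

\begin{lemma}[Terminal law]\label{lem:terminal}
The norm $\abs x_\mu$ is nondecreasing in $\mu$, and $\mu^j\abs{x_j}\leq2^j\abs x_\mu$. The map $\mathcal T$ is well defined and Lipschitz on $\{\abs{x_0}<1\}$. If $x\in K_\mu$, then
\[
 \mathcal T(x)\geq\mu,\qquad \abs{\kappa(x)}\leq3^r\mu^{-r}.
\]
\end{lemma}

\begin{proof}
The form $S_j(\mu,x)$ arises from $(1+\mu Y)^j$ on replacing $Y^i$ by $x_i$. For $\lambda\in(0,1]$, the identity $1+\lambda\mu Y=(1-\lambda)+\lambda(1+\mu Y)$ shows that $S_j(\lambda\mu,x)$ is a convex combination of $S_0(\mu,x),\ldots,S_j(\mu,x)$. This proves monotonicity. Expanding $(\mu Y)^j=((1+\mu Y)-1)^j$ gives the bound on $x_j$.

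The function $\mu\mapsto\mu+\abs x_\mu$ is continuous and strictly increasing. It tends to $\abs{x_0}$ at zero and is at least one at $\mu=1$. Hence $\mathcal T(x)$ exists, is unique, and is at least $\mu$ on $K_\mu$. If $\mu=\mathcal T(x)\leq\tilde\mu=\mathcal T(\tilde x)$, then
\[
 \tilde\mu-\mu=\abs x_\mu-\abs{\tilde x}_{\tilde\mu}
 \leq\abs{x-\tilde x}_\mu\leq\abs{x-\tilde x}_1.
\]
Finally, $\abs{\kappa(x)}\leq\mathcal T(x)^{-r}\sum_{i<r}\binom ri2^i\leq3^r\mathcal T(x)^{-r}$.
\end{proof}

\begin{lemma}[Averaging filters]\label{lem:filters}
Let $\omega\in C^1$ satisfy \eqref{eq:slow}, and consider the cascade with input $p$ and output $\phi_r$,
\begin{equation}
 \phi_i'=\omega(\phi_{i-1}-\phi_i),\quad i=1,\ldots,r,\qquad \phi_0:=p.
 \label{eq:cascade}
\end{equation}

(a) For vector-valued $p$, a closed convex set containing all $\phi_i(0)$, $i\geq1$, and the values of $p$ on $[0,\tau]$ contains all $\phi_i(\tau)$, $i\geq1$.

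(b) If $p=Y'$ with scalar absolutely continuous $Y$, then
\[
 \abs{\phi_r(\tau)}\leq2^r\omega(\tau)\bigl(\norm Y_{[0,\tau]}+\max_{i\geq1}\abs{\phi_i(0)}\bigr).
\]

(c) If $p$ is scalar and absolutely continuous and $\varsigma\leq\tau$, then
\begin{align*}
 \abs{\phi_r(\tau)-p(\tau)}\leq{}&r^2e^{-\frac1r\int_\varsigma^\tau\omega}\max_i\abs{\phi_i(\varsigma)-p(\varsigma)}\\
 &+r^3\norm{p'/\omega}_{[\varsigma,\tau]}.
\end{align*}

(d) Along \eqref{eq:fpc}--\eqref{eq:bank}, for $j=0,\ldots,r$, the vector
\begin{equation}
 \phi^j:=\zeta^j+\sum_{i<j}\mathbf b_ix_{j-1-i}
 \label{eq:virtual}
\end{equation}
solves \eqref{eq:cascade} with input $x_j$ and has output $\hat x_j$.
\end{lemma}

\begin{proof}
With $J(\varsigma):=\omega(\varsigma)e^{-\int_\varsigma^\tau\omega}$, we have
\[
 \phi_i(\tau)=e^{-\int_0^\tau\omega}\phi_i(0)+\int_0^\tau J(\varsigma)\phi_{i-1}(\varsigma)\,\dd\varsigma.
\]
The weights are nonnegative and have total mass one, so (a) follows by induction.

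By \eqref{eq:slow}, $1+\omega'/\omega^2\geq1/2$, so $J$ is nondecreasing. Integration by parts gives $\abs{\int_0^\tau JY'}\leq2\omega(\tau)\norm Y_{[0,\tau]}$. This bounds $\phi_1/\omega$. For $i\geq2$,
\[
 (\phi_i/\omega)'=\omega\bigl[\phi_{i-1}/\omega-(1+\omega'/\omega^2)\phi_i/\omega\bigr],
\]
so each further stage at most doubles the bound. This proves (b).

For (c), put $E_i:=\abs{\phi_i-p}$. Then $E_0=0$ and $E_i'\leq\omega(E_{i-1}-E_i)+\abs{p'}$. The sum $E:=\sum_{i=1}^r(r+1-i)E_i$ satisfies
\[
 E'\leq-\omega\sum_{i=1}^rE_i+r^2\abs{p'}\leq-\frac\omega rE+r^2\abs{p'}.
\]
Integrate and use $E_r\leq E\leq r^2\max_iE_i$.

For (d), differentiate \eqref{eq:virtual} and substitute $\mathbf b_i'=\omega A_f\mathbf b_i-\mathbf b_{i+1}$. The sum telescopes to $(\phi^j)'=\omega A_f\phi^j+\mathbf b_0x_j$, which is \eqref{eq:cascade}. For $i<r$, entry $i+1$ of $\mathbf b_i$ is $\omega^{i+1}$ and all later entries vanish. Hence the last entry of $\phi^j$ is $\hat x_j$.
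\end{proof}

The following estimate is the core of the paper.

\begin{lemma}[Normalized loop]\label{lem:core}
Let $\gamma>0$, $L\geq0$, and $x^0\in\R^r$ with $\abs{x^0_0}<1$. There is a constant $c_0$, depending only on $r,\epsilon,\gamma,L,x^0$, with the following property. Suppose that \eqref{eq:normalized} and the DOB equations hold in $\mathcal D$ on $[0,\bar\tau]$, with $x(0)=x^0$ and, for some $F\geq0$,
\[
 \abs{\beta_i}\leq L,\quad \abs{\psi'}\leq L,\quad \abs{\psi(0)}\leq F,\quad \abs f\leq F.
\]
Then $\tilde\nu:=\nu+\psi$ satisfies
\begin{equation}
 \norm{\tilde\nu}_{[0,\bar\tau]}\leq(1+\epsilon)F+c_0.
 \label{eq:core}
\end{equation}
If $\psi=0$, then $q$ and the DOB state remain in a compact subset of $\mathcal D$ that depends only on $r,\epsilon,\gamma,L,x^0,F$.
\end{lemma}

\begin{proof}
For $r=1$,
\[
 \tilde\nu'=-\frac{1+q^2}{m^2}\bigl(\gamma(\tilde\nu+f)+\beta_0q\bigr)+\psi'.
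\]
The fraction is at least one, so $\abs{\tilde\nu}\leq F+\max\{\abs{\nu(0)},2L/\gamma\}$. Both claims follow from \eqref{eq:r1}.

Let $r\geq2$. For $\mu_0\in(0,1)$, define $\mu\leq\mu_0$, $M$, and $V$ by
\begin{equation}
 M:=\Gamma\mu^{-r}:=\max\{\Gamma\mu_0^{-r},4\gamma F\},\quad
 V:=F+\frac{\epsilon M}{4\gamma}.
 \label{eq:levels}
\end{equation}
Then $\gamma F\leq M/4$, $\gamma V\leq M/2$, and $V\leq(1+\epsilon)F+c_0$ with $c_0:=\epsilon\Gamma\mu_0^{-r}/(4\gamma)$. In what follows, the constants in Landau symbols depend only on $r,\epsilon,\gamma,L,x^0$. We reduce $\mu_0$ finitely many times in terms of these data alone.

Write $S:=S_{r-1}(\mu,x)$. We claim that, on $[0,\bar\tau]$,
\begin{equation}
 \abs S<1-\mu,\qquad \abs{\tilde\nu}<V.
 \label{eq:bootstrap}
\end{equation}
Since $S_j(\mu,x^0)=x^0_0+O(\mu)$, we may assume $\abs{x^0}_\mu<1-2\mu$. Also $\abs{\tilde\nu(0)}\leq F<V$. Let $[0,\tau_1]$ be an interval on which \eqref{eq:bootstrap} holds with weak inequalities. By continuity, it suffices to show that both are strict at $\tau_1$. Steps 1--4 take place on this interval.

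\emph{Step 1: The estimates do not peak.}
Along the solution, $\mu S_j'=S_{j+1}-S_j$ for $j\leq r-2$. Downward induction gives $x\in K_\mu$. By Lemma~\ref{lem:terminal} and \eqref{eq:normalized},
\begin{equation}
\begin{gathered}
 m\geq\mu,\qquad \abs{x_j}\leq(2/\mu)^j\quad(j<r),\\
 \abs{x_r}\leq3M/4+O(\mu^{1-r})\leq M.
\end{gathered}
\label{eq:jet}
\end{equation}
In \eqref{eq:virtual}, $\phi^0(0)=0$ and $\phi^j(0)=O(1)$. For each stage $i$, the vector $(\phi^0_i,\ldots,\phi^{r-1}_i)$ therefore starts in $K_\mu$. By Lemma~\ref{lem:filters}(a),(d) it stays there, and likewise $\abs{\phi^r_i}\leq M$. In particular,
\begin{equation}
 \hat x\in K_\mu,\qquad \abs a\leq3^r\mu^{-r}=\frac{\epsilon M}{8},\qquad \abs{\hat x_r}\leq M.
 \label{eq:hats}
\end{equation}

\emph{Step 2: The bound on $\tilde\nu$ is strict.}
Lemma~\ref{lem:filters}(b) with $Y=x_{r-1}$ gives $\abs{\hat x_r}=k^2O(\mu^{1-r})$. The geometric mean of this bound and $\abs{\hat x_r}\leq M$ yields $\abs{\hat x_r}/k=O(\mu^{1/2-r})$. Since $\abs a\leq k$,
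\[
 \abs{\tilde\nu'}/\omega\leq1+\abs{\hat x_r}/k+L=O(\mu^{1/2-r}).
\]
Let $\nu_H$ be the output of \eqref{eq:cascade} with input $\tilde\nu$ and all stages initialized at $\tilde\nu(0)$. Lemma~\ref{lem:filters}(c) gives $\nu_H-\tilde\nu=O(\mu^{1/2-r})$.

The difference $R:=\hat x_r-\gamma\nu_H$ is the output of \eqref{eq:cascade} with input $\gamma f+\sum_i\beta_ix_i$ and initial values $\phi^r_i(0)-\gamma\tilde\nu(0)$. Hence $\abs R\leq\gamma F+O(\mu^{1-r})$ by Lemma~\ref{lem:filters}(a). Now \eqref{eq:terminal} reads
\[
 \tilde\nu'=-\gamma k(\tilde\nu-R_1),\qquad
 R_1:=\tilde\nu-\nu_H+\frac{a-R+\psi'/k}{\gamma},
\]
where
\[
 \abs{R_1}\leq F+\frac{\epsilon M}{8\gamma}+O(\mu^{1/2-r})\leq V-\frac{\epsilon M}{16\gamma}.
\]
The last bound also holds for $\abs{\tilde\nu(0)}$, and hence for $\abs{\tilde\nu(\tau_1)}$.

\emph{Step 3: The FPC raises the gain in time.}
Fix $\tau\leq\tau_1$ with $\abs{S(\tau)}\geq1-2\mu$, and put
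\[
 \bar m:=m(\tau),\qquad \lambda:=\sigma\mu\bar m,\qquad W:=\eta\bar m^r=M\lambda^r.
\]
Then $\sigma\mu^2\leq\lambda\leq\sigma\mu$. We prove that $\tau\geq2\lambda$ and
\begin{equation}
 k\geq\mu^{-2r}\quad\text{on }[\tau-\lambda/2,\tau].
 \label{eq:large_gain}
\end{equation}

By \eqref{eq:jet}, $\abs{m'}\leq4/\mu$. Since $\sigma\leq1/16$, on $[\tau-2\lambda,\tau]\cap\R_{\geq0}$ we have
\begin{equation}
 m\leq3\bar m/2,\qquad \abs{q-\xi}\leq2^rW.
 \label{eq:window}
\end{equation}
Consider the inequalities
\begin{equation}
 \lambda^j\abs{x_j(\tau)}\leq4(4r^2)^rW,\qquad j=1,\ldots,r-1.
 \label{eq:quiet}
\end{equation}
Since $\mu/\lambda\geq1$ and $W(\mu/\lambda)^{r-1}=\Gamma\sigma\bar m$, they imply
\[
 \abs{S(\tau)-q(\tau)}\leq2^{r-1}\cdot4(4r^2)^r\Gamma\sigma\bar m=\bar m/4
\]
by \eqref{eq:constants}. As $\abs{q(\tau)}\leq1-\bar m/2$, they therefore imply
\begin{equation}
 \abs{S(\tau)}\leq1-\bar m/4.
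 \label{eq:inside}
\end{equation}

If $\tau<2\lambda$, Taylor expansion at zero gives $\abs{x_j(\tau)}\leq O(1)+2^rW\lambda^{-j}$. The same calculation and \eqref{eq:window} give
\[
 \abs{S(\tau)}\leq1-\bar m/4+O(\mu)\leq1-m(0)/6+O(\mu).
\]
For small $\mu_0$, this contradicts the choice of $\tau$. Thus $\tau\geq2\lambda$. With $I:=[\tau-2\lambda,\tau-\lambda]$, we next show that
\begin{equation}
 \frac1\lambda\int_Ih\geq\frac1{12\mu}.
 \label{eq:mean}
\end{equation}
This is clear if $\int_Ih>1$. Otherwise, \eqref{eq:fpc} and \eqref{eq:window} bound the oscillation of $\xi$ on $I$ by $2^rW$, and that of $q$ by $3\cdot2^rW$. Let $\mathcal P$ be the Taylor polynomial of $q$ at $\tau$ of degree at most $r-1$. On $I$,
\[
 \abs{q-\mathcal P}\leq M(2\lambda)^r/r!\leq2^{r-1}W,
\]
so $\norm{\mathcal P-\mathcal P(\tau-\lambda)}_I\leq4\cdot2^rW$.

Markov's inequality \cite[Sec.~5.1]{borwein1995} states that $\norm{p'}_I\leq2n^2\lambda^{-1}\norm p_I$ for polynomials $p$ of degree at most $n$. Iterating it gives
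\[
 \lambda^i\abs{\mathcal P^{(i)}(\tau-\lambda)}\leq(2r^2)^{r-1}\,4\cdot2^rW,\qquad 1\leq i<r.
\]
Expanding $x_j(\tau)=\mathcal P^{(j)}(\tau)$ about $\tau-\lambda$ costs a factor at most $e\leq2r^2$ and yields \eqref{eq:quiet}. Then \eqref{eq:inside} forces $\bar m\leq8\mu$. Hence $h\geq1/m\geq1/(12\mu)$ on $I$, and \eqref{eq:mean} holds in this case too.

The filter \eqref{eq:gain} has a nonnegative free response and the impulse response $\varsigma^{r-1}e^{-\varsigma}/(r-1)!$. Retaining only the input on $I$, and using \eqref{eq:mean} with Jensen's inequality, we obtain
\[
 k\geq\frac{(\lambda/2)^{r-1}e^{-2\lambda}}{(r-1)!}\cdot\frac{2\lambda}{(12\mu)^{4r+1}}
 \quad\text{on }[\tau-\lambda/2,\tau].
\]
As $\lambda\geq\sigma\mu^2$, the right side is at least a positive constant times $\mu^{-2r-1}$. This proves \eqref{eq:large_gain} for small $\mu_0$.

\emph{Step 4: The bound on $S$ is strict.}
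Suppose $S(\tau_1)=1-\mu$; the other sign is symmetric. Let $\tau_0<\tau_1$ be the last time at which $S=1-\mu-\mu^2$, and put $l:=\tau_1-\tau_0$. Step~3 applies at every $\tau\in[\tau_0,\tau_1]$. For $j<r$, Lemma~\ref{lem:filters}(c) on $[\tau-\lambda/2,\tau]$ and Step~1 give
\[
 \mu^j\abs{\hat x_j-x_j}\leq O(1)e^{-\sigma\mu^{2-4r}/(2r)}+O(\mu^{4r-1})=O(\mu^3).
\]
Thus $\abs{\hat x}_\mu\geq1-\mu-2\mu^2$. By \eqref{eq:hats} and Lemma~\ref{lem:terminal},
\[
 \mu\leq\mathcal T(\hat x)\leq1-\abs{\hat x}_\mu\leq\mu+2\mu^2.
\]
Moreover, $k\geq\mu^{-2r}\geq3^r\mu^{-r}$, so $a=\kappa(\hat x)$. It follows that
\[
 \mu^ra=-\sum_{i<r}\binom ri\Bigl(\frac{\mu}{\mathcal T(\hat x)}\Bigr)^{r-i}\mu^i\hat x_i
 =\mu^r\kappa_\mu(x)+O(\mu).
\]
The identity $\mu S'+S=\mu^r(x_r-\kappa_\mu(x))$ now gives
\begin{equation}
 \mu S'\leq-\tfrac12+\mu^r(x_r-a)\quad\text{on }[\tau_0,\tau_1].
 \label{eq:inward}
\end{equation}

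The last term need not be small pointwise, but its integral is. With $\Sigma:=\sum_{i=1}^r\phi^r_i$, we have $\Sigma'=k^2(x_r-\hat x_r)$, and hence
\[
 x_r-a=\frac{\Sigma'}{k^2}-\frac{\tilde\nu'}{k}+\frac{\psi'}{k}.
\]
Each $\varpi\in\{1/k,1/k^2\}$ satisfies $0<\varpi\leq\mu^{2r}$ on $[\tau_0,\tau_1]$, and $\varpi'\leq2\varpi$ by \eqref{eq:slow}. Its total variation there is therefore at most $\mu^{2r}(1+4l)$. Since $\Sigma$ and $\tilde\nu$ are $O(\mu^{-r})$, integration by parts yields
\[
 \mu^r\int_{\tau_0}^{\tau_1}(x_r-a)=(1+l)\,O(\mu^{2r}).
\]
Integrating \eqref{eq:inward}, we obtain
\[
 \mu^3\leq-l/2+(1+l)\,O(\mu^{2r}).
\]
Because $2r\geq4$, this is impossible for small $\mu_0$, uniformly in $l\geq0$. This proves \eqref{eq:bootstrap}, and with it \eqref{eq:core}.

\emph{Step 5: Compactness.}
Let $\psi=0$. On $[0,\bar\tau]$, we now have $\abs\nu\leq V$ and $\abs q,\abs{\hat x_0}\leq1-\mu$. Furthermore,
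\[
 q_1'=\frac{x_1}{\eta m^r}-\frac{rm'}{m}q_1-hq_1,\qquad q_1(0)=0.
\]
By \eqref{eq:jet}, the first two terms together are bounded by a constant $c_1$ depending only on $r,\eta,\mu$. Since $h\geq1/(1-q_1^2)$, it follows that $\abs{q_1}/(1-q_1^2)\leq c_1$. Hence $q_1$ stays away from $\pm1$, and $h$, the $k_i$, and the $\mathbf b_j$ are bounded. Step~1 and \eqref{eq:virtual} bound the $\zeta^j$. None of these bounds depends on $\bar\tau$, and $k\geq2$.
\end{proof}

\begin{theorem}[Globality, residual confinement, and near-minimal peaking]\label{thm:main}
Let Assumptions~\ref{ass:plants} and \ref{ass:nominal} hold, and choose $\epsilon\in(0,1]$ and $\delta\in\mathcal F_\ell$. Close the loop \eqref{eq:loop}, \eqref{eq:residual}, \eqref{eq:scaling} by \eqref{eq:r1} if $r=1$ and by \eqref{eq:constants}--\eqref{eq:terminal} if $r\geq2$. This compensator depends only on $r$, $\epsilon$, and $\delta$. For every $\theta\in\Theta$, all $w,d\in\Linfty$, and every $X_0$ with $\abs{e_F(0)}<b_F(0)$, the following hold.

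(i) The unique maximal solution is global, the state $X$ and the signals $y,u_c,u,\hat d_F$ are bounded, and
\[
 \abs{e_F(t)}<b_F(t)=\delta(t)^{r+1},\qquad t\geq0.
\]

(ii) For every $L\geq0$, there is $c>0$ such that, for all locally absolutely continuous $g$ with $[g]_\delta\leq L$ and all $t>0$,
\begin{equation}
\begin{aligned}
 \abs{\hat d_F(t)-g(t)}\leq{}&(1+\epsilon)\max\bigl\{\abs{g(0)},\norm{\bar d_\theta-g}_{[0,t]}\bigr\}\\
 &+c\,\delta(0).
\end{aligned}
\label{eq:comparison}
\end{equation}
In particular, $g=0$ gives \eqref{eq:peak}. The constant $c$ may depend on $\theta$, $X_0$, $L$, and the design, but not on $w,d,g,t$. If $X_0=0$, it depends on $\delta$ only through $\ell$.

(iii) If $\inf\delta>0$, then all DOB states and gains are bounded, and $\abs{e_F}\leq b_F-\varepsilon_F$ for some $\varepsilon_F>0$.
\end{theorem}

\begin{proof}
Since $P_\theta$ and $N_n$ are strictly proper, $e_F$ is a linear function of $X$. On the open set determined by $\mathcal D$, the closed-loop vector field is measurable in $t$, locally bounded, and locally Lipschitz in the state. The initial state lies in this set. There is thus a unique maximal solution on some interval $[0,t_{\max})$ \cite{walter1998}. On it, $\abs{e_F}<b_F$, so
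\begin{equation}
 \abs z\leq\norm{z_0}_\infty+\norm Z_{\Lone}\delta(0)^{r+1}\leq c_z\delta(0)
 \label{eq:z}
\end{equation}
with $c_z:=\norm{z_0}_\infty/\delta(0)+\norm Z_{\Lone}$.

Suppose $t_{\max}<\infty$. Take $g=0$ in \eqref{eq:split}, and apply Lemma~\ref{lem:core} with $F=(\norm{\bar d_\theta}_\infty+c_z)/\delta(t_{\max})$ on every compact initial subinterval. Then $q$ and the DOB state remain in one compact subset of $\mathcal D$. The signal $v$ is bounded, and so is the linear state $X$ on the finite interval. This contradicts maximality, so $t_{\max}=\infty$. If $\inf\delta>0$, the same argument with $\inf\delta$ in place of $\delta(t_{\max})$ proves (iii).

For (ii), note that $\delta(\nu+\psi)=g-\hat d_F$. Apply Lemma~\ref{lem:core} up to time $t$, with $\max\{L,L_0\}$ in place of $L$, to obtain
\begin{equation}
\begin{aligned}
 &\abs{\hat d_F(t)-g(t)}\leq c_0\delta(t)\\
 &\quad+(1+\epsilon)\delta(t)\max\biggl\{\frac{\abs{g(0)}}{\delta(0)},
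 \Bigl\lVert\frac{\bar d_\theta-g+z}{\delta}\Bigr\rVert_{[0,t]}\biggr\}.
\end{aligned}
\label{eq:weighted}
\end{equation}
Since $\delta$ is nonincreasing, \eqref{eq:z} gives \eqref{eq:comparison} with $c:=c_0+2c_z$. By Lemma~\ref{lem:channel}(a), $x(0)$ and $z_0$ do not depend on $w$ or $d$, and both vanish when $X_0=0$. This gives the stated dependence of $c$.

Finally, \eqref{eq:peak} bounds $v$ on $\R_{\geq0}$. Lemma~\ref{lem:channel}(c) bounds $X$, and hence $y$, $u_c$, and $u$.
\end{proof}

\begin{remark}[Arbitrary boundaries and nominal transparency]
Every continuous positive boundary $b$ can be enforced from $X_0=0$, however fast it decays. Set $b_*(t):=\min\{1,\min_{[0,t]}b^{1/(r+1)}\}$ and $\delta(t):=\int_0^1\iota(\varsigma)b_*(t+\varsigma)\,\dd\varsigma$, where $\iota$ is a smooth probability density supported in $(0,1)$. Then $\delta^{r+1}\leq b$, and $\delta\in\mathcal F_\ell$ with $\ell$ determined by $\iota$ and $r$. The boundaries in \cite[Thm.~1]{kim2026} are bounded away from zero. A constant $\delta$ suffices for them, so (iii) applies. Nominal transparency is also retained: if $X_0=0$ and $\bar d_\theta=0$, the DOB state remains at its initial value and $v=0$.
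\end{remark}

\begin{corollary}[Output, estimate, and input bounds]\label{cor:constant}
In Theorem~\ref{thm:main}, let $X_0=0$ and let $\delta$ be constant. Then
\[
 \norm{y-y_0}_\infty\leq\norm{H_y}_{\Lone}\delta^{r+1}.
\]
If $\bar d_\theta$ is Lipschitz with $\bar d_\theta(0)=0$, then
\[
 \norm{\hat d_F-\bar d_\theta}_\infty\leq c\,\delta.
\]
If $w$ is Lipschitz with $w(0)=0$, then, for every $d\in\Linfty$,
\[
 \norm u_\infty\leq(1+\epsilon)\norm{u^*}_\infty+c\,\delta,
\]
where $u^*:=u_0-\bar d_\theta$ is the plant input that produces $y_0$ exactly. The constants $c$ may depend on the respective Lipschitz constants, but not on $\delta$.
\end{corollary}

\begin{proof}
The first bound follows from \eqref{eq:zero_state}, and the second from \eqref{eq:comparison} with $g=\bar d_\theta$. For the third, \eqref{eq:zero_state} gives $u=u_0-\hat d_F-CH_ye_F$, where $CH_y=N_c\Lambda/\chi_n\in\RH$. The signal $u_0$ is Lipschitz with $u_0(0)=0$, so \eqref{eq:comparison} applies with $g=u_0$.
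\end{proof}

\begin{corollary}[Exact recovery with a shrinking funnel]\label{cor:exact}
In Theorem~\ref{thm:main}, let $\delta(t)\to0$. Then $y(t)-y_0(t)\to0$. If also $\dot\delta/\delta\in\Linfty$, every bounded Lipschitz $g$ satisfies
\[
 \limsup_{t\to\infty}\abs{\hat d_F-g}\leq(1+\epsilon)\limsup_{t\to\infty}\abs{\bar d_\theta-g}.
\]
In that case, $\hat d_F(t)-\bar d_\theta(t)\to0$ whenever $\bar d_\theta$ is uniformly continuous on some interval $[t_0,\infty)$.
\end{corollary}

\begin{proof}
Since $e_F\to0$ and $H_y,Z\in\RH$, Lemma~\ref{lem:channel} gives $y-y_0\to0$ and $z\to0$. Under the additional hypothesis, $[g]_\delta<\infty$. Split the supremum in \eqref{eq:weighted} at a fixed $t_1$. The contribution of $[0,t_1]$ is multiplied by $\delta(t)\to0$. Monotonicity of $\delta$ therefore gives
\[
 \limsup_{t\to\infty}\abs{\hat d_F-g}\leq(1+\epsilon)\norm{\bar d_\theta-g+z}_{[t_1,\infty)}.
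\]
Let $t_1\to\infty$. For the last claim, approximate $\bar d_\theta$ uniformly on $[t_0,\infty)$ by its forward moving averages, which are bounded and Lipschitz.
\end{proof}

We now ask how narrow the inner funnel must be. Call a compensator \emph{$\varrho$-regular} if there are $t_*,v_*>0$ such that every closed-loop solution from $X_0=0$ satisfies
\[
 t\leq t_*,\quad \norm{e_F}_{[0,t]}\leq\varrho
 \quad\Longrightarrow\quad \norm v_{[0,t]}\leq v_*.
\]
A compensator $\dot x_c=f_c(t,x_c,e_F)$, $v=h_c(t,x_c,e_F)$ is $\varrho$-regular if $f_c$ and $h_c$ are bounded near $\{0\}\times\{x_c(0)\}\times[-\varrho,\varrho]$, because $x_c$ needs a positive time to leave that neighborhood. Local boundedness near $(0,x_c(0),0)$ thus gives regularity for some $\varrho>0$.

\begin{proposition}[Unavoidable peaking]\label{prop:lower}
Let Assumptions~\ref{ass:plants} and \ref{ass:nominal} hold with $r\geq2$. Fix $\theta$, $X_0=0$, $w=0$, and $0<\varrho<b$. Suppose that a $\varrho$-regular compensator yields, for every constant disturbance $d=D>0$, a global solution with
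\[
 \norm{e_F}_\infty\leq b,\qquad \norm v_\infty\leq\Pi D+c,
\]
where $\Pi$ and $c$ are independent of $D$. Then
\begin{equation}
 \Pi\geq\Bigl(1-(\varrho/b)^{\frac1{r-1}}\Bigr)^{1-r}
 \geq1+(r-1)(\varrho/b)^{\frac1{r-1}}.
 \label{eq:lower}
\end{equation}
\end{proposition}

\begin{proof}
Put $\lambda:=(\gamma_\theta D)^{-1/r}$ and $E(\varsigma):=e_F(\lambda\varsigma)$. By \eqref{eq:channel}, $E$ has zero initial derivatives up to order $r-1$, and
\[
 E^{(r)}=1+\frac{v+z}{D}+\sum_{j<r}\alpha_j\lambda^{r-j}E^{(j)}.
\]
For $D\geq1$, the signals $z$ and $v/D$ are bounded independently of $D$. Gronwall's inequality bounds $E,\ldots,E^{(r-1)}$ uniformly on compact intervals. Hence $E^{(r)}=1+v/D+o(1)$ uniformly on such intervals as $D\to\infty$.

Fix $0<\varsigma_0<(r!\varrho)^{1/r}$. For $\varsigma\leq\varsigma_0$, and until $\abs E$ first reaches $\varrho$, regularity gives $v/D=o(1)$ and $E(\varsigma)=\varsigma^r/r!+o(1)$. For large $D$, that level is therefore not reached on $[0,\varsigma_0]$. Thus $E^{(r)}=1+o(1)$ on this interval, and $E^{(r)}\geq1-\Pi-o(1)$ afterward. Integrating $r$ times and letting $D\to\infty$ gives
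\[
 r!\,b\geq\varsigma^r-\Pi(\varsigma-\varsigma_0)^r,\qquad \varsigma\geq\varsigma_0.
\]
By continuity, this holds for $\varsigma_0^r=r!\varrho$ as well. Since $r\geq2$, the right side is unbounded above unless $\Pi>1$. With $p:=\Pi^{1/(r-1)}$ and $\varsigma=p\varsigma_0/(p-1)$, the inequality becomes $b\geq\varrho(1-1/p)^{1-r}$. Rearranging gives the first inequality in \eqref{eq:lower}. The second is Bernoulli's inequality.
\end{proof}

\begin{remark}[Optimal order]
Let $r\geq2$, let $\delta$ be constant, and let $X_0=0$. For $\abs q\leq\eta/2$, the initial DOB state lies in $\mathcal D$, since $m^r>1/2$. The proposed compensator is therefore $\varrho$-regular with $\varrho/b_F=\eta/2$. By \eqref{eq:constants}, $\epsilon$ equals $\eta^{1/(r-1)}$ times a constant depending only on $r$. Theorem~\ref{thm:main} and Proposition~\ref{prop:lower} together show that the infimum of $\Pi-1$ over $\varrho$-regular compensators has exact order $(\varrho/b_F)^{1/(r-1)}$ as $\varrho\downarrow0$. Knowledge of the plant does not improve this order.

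The first bound in \eqref{eq:lower} also diverges as $\varrho\uparrow b$. A confining compensator that is $\varrho$-regular for every $\varrho<b$ thus has no linear peak bound at all. In this sense, a singularity strictly inside the funnel, such as an FPC provides, is necessary.
\end{remark}

\section{Analytical Evaluation}
The following comparison is in closed form. Take $P_n=(s+1)^{-r}$, $C=0$, $\Lambda=(s+1)^r$, and $P_\gamma=\gamma P_n$ with $\gamma>0$. From rest, $e_F=y$ and $\bar d_\theta=d$. A conventional DOB with $Q=(\tau_Qs+1)^{-r}$, $\hat d_Q=Q(P_n^{-1}y-u)$, and $u=-\hat d_Q$ satisfies
\[
 \hat d_Q=\frac{\gamma}{(\tau_Qs+1)^r+\gamma-1}\,d.
\]
For $r=2$ and $\gamma>1$, the impulse response has integral one, and its alternating lobes decrease by the factor $e^{-\pi/\sqrt{\gamma-1}}$. The worst-case peak factor is therefore
\[
 \coth\frac{\pi}{2\sqrt{\gamma-1}}
\]
for every $\tau_Q>0$. It is approximately $1.09$, $2.08$, and $6.42$ for $\gamma=2$, $10$, and $101$, and it is unbounded in $\gamma$. For $r=3$, the same loop is unstable for all $\gamma>9$.

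For $r\geq3$, the mismatch condition of \cite{kim2026} requires, for some design gain $\widetilde\gamma$ and some $\rho>1$,
\[
 \sup_\theta\Bigl\lvert1-\frac{\gamma_\theta}{\widetilde\gamma}\Bigr\rvert
 <\frac{\rho}{4\rho^2(\rho+1)^{r-2}-1}<\frac1{2^r-1}.
\]
The ratio of the largest to the smallest admissible gain is then below $2^r/(2^r-2)$, which is $4/3$ for $r=3$. Theorem~\ref{thm:main} covers all $\gamma>0$ with one design and the peak factor $1+\epsilon$. Only the additive term $c\,\delta(0)$ depends on $\gamma$.

The constants \eqref{eq:constants} were chosen to keep the proof short and are very conservative. For $r=2$, they give $\eta\approx2\times10^{-10}\epsilon$, whereas \eqref{eq:lower} only requires $\varrho/b\leq\epsilon/(1+\epsilon)$. The peak bound concerns the amplitude of the compensation, not its rate or the internal gains. These can be very large, and the DOB states are not claimed to be bounded when the funnel shrinks to zero. Measurement noise and actuator dynamics are not covered.

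\end{document}
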